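\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\myin}{\mathtt{in}}
\newcommand{\myout}{\mathtt{out}}
\newcommand{\myundec}{\mathtt{undec}}
\newcommand{\Low}{\mathtt{Low}}
\newcommand{\Cpt}{\mathtt{Compat}}
\newcommand{\so}{\mathit{so}}

\title{Benevolent Lies and Strategy Proofness of Directional Operators in Group Argument Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who evaluate the same argumentation graph may misreport their opinions to influence the collective evaluation. Awad, Caminada, Pigozzi, Podlaszewski and Rahwan proved that all lies against the skeptical operator are benevolent under six classes of preferences, and that the operator is strategy proof under two more. We prove a converse of the first result and generalize the second. We consider all operators that map complete labelings to a complete labeling and satisfy unanimity and directionality. Under each of the four distance based classes, such an operator has only benevolent lies if and only if it is a dictatorship or it never accepts or rejects an argument unless every agent does. Every other such operator admits a lie that harms some agent on almost all arguments. Under the two uniform set based classes, the same equivalence holds for operators without a weak dictator. In these six classes, benevolence and Pareto optimality among the labelings below all ballots therefore single out the skeptical operator from the anonymous ones. For the last two classes, we construct a group strategy proof operator for every quota above one half. The skeptical operator is the case where the quota is the whole group.
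\end{abstract}

\section{Introduction}

In abstract argumentation \cite{dung}, conflicting information is modeled by a directed graph of arguments and defeats. A position on the graph is a labeling that marks each argument as accepted ($\myin$), rejected ($\myout$) or undecided ($\myundec$), and the coherent positions are the complete labelings \cite{caminada}. A graph often has several of these, so a group needs an operator that turns the positions of its members into one. The skeptical operator of Caminada and Pigozzi \cite{cp} keeps the largest defensible part of what all members agree on. Members can sometimes gain by lying to it, as in the following standard situation \cite{cpp,awad}.

\begin{example}[Two Alibis]
Two witnesses place a suspect in two different towns. Their testimonies $A$ and $B$ defeat each other, and each defeats the accusation $C$. Juror 1 accepts $A$, juror 2 accepts $B$, and both reject $C$. They share no reason for rejecting $C$, so the skeptical outcome leaves everything undecided. If juror 1 pretends to agree with juror 2, then $C$ is rejected. Juror 1 now agrees with the outcome on one argument instead of none, and juror 2 on all three.
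\end{example}

A lie that helps another agent and leaves everybody at least as well off is called benevolent. Extending \cite{cpp}, Awad et al.\ \cite{awad} compared the skeptical, credulous and super credulous operators under eight classes of preferences. They showed that the skeptical outcome is always Pareto optimal among the admissible labelings that lie below every ballot. They also showed that all lies against this operator are benevolent under six of the classes, and that no lie is profitable under the other two. The two more committed operators admit malicious lies under all eight.

A comparison of three operators does not tell us whether a fourth could do better. This raises two questions.
\begin{enumerate}
\item Which operators have only benevolent lies? Can one of them be more committed than the skeptical operator, or Pareto optimal in a larger set?
\item Where the skeptical operator is strategy proof, is its demand for unanimous support necessary?
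\end{enumerate}

We study these questions for \emph{regular} operators. Such an operator takes complete labelings and returns a complete labeling. It returns the common ballot when all ballots coincide. Finally, it is directional \cite{bar}: adding arguments that defeat none of the old ones does not alter the outcome on the old ones. We do not assume anonymity, argument-wise independence, invariance under renaming of arguments, or compatibility of the outcome with the ballots.

Our first contribution is a converse of the benevolence theorems of \cite{awad}. Call an operator \emph{cautious} if it accepts or rejects an argument only when every agent does. Under each of the four distance based classes, a regular operator has only benevolent lies if and only if it is cautious or dictatorial (Theorem~\ref{thm:dist}). Under the two uniform set based classes, the equivalence holds for operators in which no agent always imposes her decided labels (Theorem~\ref{thm:set}). In these six classes, the two properties established in \cite{awad} thus characterize the skeptical operator among the anonymous regular operators (Corollary~\ref{cor:char}).

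Second, we show that little is gained by tolerating some harm. If a regular operator is neither cautious nor dictatorial, then on suitable graphs with $m$ arguments a single profitable lie increases the distance of another agent from the outcome by $m-O(\log m)$ (Theorem~\ref{thm:harm}). The largest possible Hamming distance is $m$.

Third, we generalize the strategy proofness theorem of \cite{awad}, for complete ballots, from single agents to coalitions and from unanimous support to any quota above one half (Theorem~\ref{thm:gsp}). This concerns the two remaining classes, the IUO set based ones. The new operators are regular, anonymous and at least as committed as the skeptical operator. In these two classes they are Pareto optimal among all complete labelings (Theorem~\ref{thm:pareto}). When the quota is smaller than the group, their outcome may contradict a ballot.

All proofs are in the Appendix.

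\section{Preliminaries}

\subsection{Abstract Argumentation Framework}

An \emph{argumentation framework} is a pair $\AF=\langle\calA,\rightharpoonup\rangle$, where $\calA$ is a finite subset of a fixed countably infinite set of arguments and ${\rightharpoonup}\subseteq\calA\times\calA$ is the defeat relation. A \emph{labeling} is a function $L:\calA\to\{\myin,\myout,\myundec\}$, and $\myin(L)$ is the set of arguments it accepts.

We identify $L$ with the set of its \emph{decided labels}, that is, of the pairs $(A,L(A))$ with $L(A)\neq\myundec$. Thus $L\subseteq M$ says that $L$ is less or equally committed than $M$. Two labelings are \emph{compatible} if no argument is $\myin$ in one and $\myout$ in the other. In that case their union is a labeling.

\begin{definition}[Admissible and complete labelings \cite{caminada}]
Let $\Gamma(L)$ be the labeling in which an argument is $\myin$ if all its defeaters are $\myout$ in $L$, is $\myout$ if one of its defeaters is $\myin$ in $L$, and is $\myundec$ otherwise. Then $L$ is \emph{admissible} if $L\subseteq\Gamma(L)$, and \emph{complete} if $L=\Gamma(L)$.
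\end{definition}

The map $\Gamma$ is monotone, so a union of compatible admissible labelings is admissible. Hence every labeling $L$ contains a greatest admissible labeling $L{\downarrow}$. Iterating $\Gamma$ on an admissible labeling $L$ gives the least complete labeling $L{\uparrow}$ that contains it. These are the down-admissible and up-complete labelings of \cite{cp}.

We call $\AF$ an \emph{initial part} of $\AF'$ if it is an induced subgraph of $\AF'$ and none of its arguments has a defeater outside it. Complete labelings of $\AF'$ then restrict to complete labelings of $\AF$.

\subsection{Aggregation Operators}

Fix a set of agents $\Ag=\{1,\dots,n\}$ with $n\ge2$. A \emph{profile} is a list $P=(L_1,\dots,L_n)$ of complete labelings, called \emph{ballots}. An \emph{operator} $F$ assigns a labeling $F_{\AF}(P)$ to every framework and every profile on it. We usually omit the subscript. The operator is \emph{anonymous} if the order of the ballots is irrelevant. In \cite{awad} a profile is a set, so all operators there are anonymous.

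\begin{definition}[Regular operator]
An operator $F$ is \emph{regular} if it satisfies the following postulates (see \cite{bar,booth}).
\begin{itemize}
\item \emph{Collective completeness:} every outcome is a complete labeling.
\item \emph{Unanimity:} $F(L,\dots,L)=L$ for every complete labeling $L$.
\item \emph{Directionality:} if $\AF=\langle\calA,\rightharpoonup\rangle$ is an initial part of $\AF'$, then $F_{\AF'}(P)|_{\calA}=F_{\AF}(P|_{\calA})$ for every profile $P$ on $\AF'$.
\end{itemize}
\end{definition}

\begin{definition}[Caution, compatibility and dictators]
In each of the following, the condition is required for all frameworks and all profiles.
\begin{itemize}
\item $F$ is \emph{cautious} if $F(P)\subseteq L_i$ for all $i$.
\item $F$ is \emph{compatible} if $F(P)$ is compatible with $L_i$ for all $i$.
\item Agent $d$ is a \emph{weak dictator} if $L_d\subseteq F(P)$.
\item Agent $d$ is a \emph{dictator} if $F(P)=L_d$. We then call $F$ \emph{dictatorial}.
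\end{itemize}
\end{definition}

An anonymous operator has no weak dictator, since its outcome cannot contain two incompatible ballots. The \emph{skeptical operator} \cite{cp} is
\[\so(P)=(L_1\cap\dots\cap L_n){\downarrow}.\]

We now introduce a family that contains it. For an integer $q$ with $n/2<q\le n$, let $G=G_q(P)$ be the set of decided labels that occur in at least $q$ ballots. This is a labeling, since $2q>n$. For an admissible labeling $M$, put
\[V_G(M)=\bigl(M\cup\{(A,l)\in G: M(A)=\myundec\}\bigr){\downarrow}.\]
Thus $V_G(M)$ is the greatest admissible labeling $N$ with $M\subseteq N\subseteq M\cup G$.

\begin{definition}[Iterated quota operator]
Start from the labeling that leaves every argument undecided, and apply $V_G$ and $\Gamma$ alternately, beginning with $V_G$. This gives an increasing sequence of admissible labelings, which we call the \emph{run} of $P$. Its limit is $F^q(P)$.
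\end{definition}

So the group alternates between adopting the approved labels that it can defend and drawing the consequences of what it has adopted.

\begin{proposition}\label{prop:regular}
The operator $F^q$ is regular, anonymous and computable in polynomial time, and $\so(P)\subseteq F^q(P)$ for every $P$. Moreover, $F^n=\so$.
\end{proposition}

Other regular operators include the super credulous operator and, more generally, the DAUC interval methods of Booth, Awad and Rahwan \cite{bar}. These apply $\downarrow$ and then $\uparrow$ to the result of an argument-wise vote.

\subsection{Distance Measures}

We use the measures of \cite{awad}. There are two metrics $\delta$ on labels. In the \emph{uniform} metric, distinct labels are at distance $1$. The \emph{IUO} metric differs only in that $\delta(\myin,\myout)=2$.

Two arguments are \emph{in sync} if their labels are equal in every complete labeling, or opposite in every complete labeling, where $\myundec$ is its own opposite. The equivalence classes are called \emph{issues} \cite{issues}. The four distances between complete labelings have the form
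\[\sum_{A\in R}\delta(L(A),M(A)),\]
where $\delta$ is uniform or IUO, and $R$ is either $\calA$ (\emph{Hamming}) or consists of one argument from each issue (\emph{issue-wise}). The choice of representatives does not affect the sum.

The \emph{Hamming set} $L\ominus M$ is the set of arguments on which $L$ and $M$ differ. It splits into two \emph{IUO Hamming sets}: the arguments decided by both labelings, and those decided by exactly one. The \emph{issue-wise} sets list the issues of these arguments instead.

\subsection{Preferences}

Agent $i$ compares outcomes with her sincere ballot $L_i$. The eight classes of preferences fall into three groups.
\begin{itemize}
\item In the four \emph{distance based} classes, $M\succeq_i N$ if $M$ is at most as far from $L_i$ as $N$ is.
\item In the two \emph{uniform set based} classes, $M\succeq_i N$ if $M\ominus L_i\subseteq N\ominus L_i$, or the same for issues.
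\item In the two \emph{IUO set based} classes, this inclusion is required for each of the two IUO sets separately.
\end{itemize}
The strict part of $\succeq_i$ is $\succ_i$. For complete labelings, each of these sets of arguments is a union of issues. So the Hamming and issue-wise versions of a set based class coincide \cite[Lemma~1]{awad}, and we work with the Hamming version. All agents have the same class, except in Section~\ref{sec:hetero}.

\section{Pareto Optimality}

\begin{definition}[Pareto optimality in a set]
A labeling $M$ \emph{Pareto dominates} $N$ if $M\succeq_i N$ for all $i$ and $M\succ_j N$ for some $j$. Let $\mathcal S$ assign a set of labelings to each profile. An operator $F$ is \emph{Pareto optimal in $\mathcal S$} if, for every $P$, no member of $\mathcal S(P)$ Pareto dominates $F(P)$.
\end{definition}

Let $\Low(P)$ be the set of complete labelings contained in every ballot, and $\Cpt(P)$ the set of complete labelings compatible with every ballot. The first half of the next statement is from \cite{awad}.

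\begin{proposition}\label{prop:low}
Under each of the eight classes, the skeptical operator is Pareto optimal in $\Low$. No other cautious, collectively complete operator is.
\end{proposition}

For IUO sets, the comparison can be made with every complete labeling, whatever the quota.

\begin{theorem}\label{thm:pareto}
Let $n/2<q\le n$. Under IUO set based preferences, $F^q$ is Pareto optimal in the set of all complete labelings.
\end{theorem}

For distances, we show in Section~\ref{sec:both} that a compatible operator cannot pass from $\Low$ to $\Cpt$ without admitting malicious lies.

\section{Strategy Proofness}

\begin{definition}[Lies]
Let $P$ be the sincere profile, and let $P'$ arise when agent $k$ replaces her ballot by another complete labeling. This is a \emph{strategic lie} if $F(P')\succ_k F(P)$. A strategic lie is
\begin{itemize}
\item \emph{harmless} if $F(P')\succeq_j F(P)$ for all $j$;
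\item \emph{benevolent} if it is harmless and $F(P')\succ_j F(P)$ for some $j\neq k$;
\item \emph{malicious} if $F(P)\succ_j F(P')$ for some $j$.
\end{itemize}
An operator is \emph{strategy proof} if it admits no strategic lie on any framework.
\end{definition}

Benevolent and malicious lies are as in \cite{cpp,awad}. Distance based preferences are total, so for them a strategic lie is harmless exactly when it is not malicious.

The benevolence proofs in \cite{cpp,awad} rely only on the caution of the skeptical operator. We record their argument in a form that also covers coalitions.

\begin{proposition}\label{prop:cautious}
Let $F$ be cautious and collectively complete, and let preferences be distance based or uniform set based. Suppose that $P'$ differs from $P$ only in the ballots of a coalition $K$, and that $F(P')\succ_k F(P)$ for some $k\in K$. Then $F(P')\succ_j F(P)$ for every $j\notin K$.
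\end{proposition}

\subsection{Case 1: Distance Based Preferences}

Our main result is that, for regular operators, caution and dictatorship are the only ways to exclude malicious lies.

\begin{theorem}\label{thm:dist}
Let $F$ be regular, and fix any of the four distance based classes. The following are equivalent.
\begin{enumerate}
\item $F$ admits no malicious lie on any framework.
\item All strategic lies, on all frameworks, are benevolent.
\item $F$ is cautious or dictatorial.
\end{enumerate}
\end{theorem}

When these conditions fail, the harm done by one lie can extend to almost the whole graph.

\begin{theorem}\label{thm:harm}
Let $F$ be regular and neither cautious nor dictatorial. There is a constant $c_F$ such that, for infinitely many $m$, some framework with $m$ arguments admits a lie with the following effect. In each of the four distances, the outcome moves closer to the liar's sincere ballot, and farther from the ballot of another agent, by at least
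\[m-2\log_2m-c_F.\]
\end{theorem}

The proof begins with two mutually defeating arguments. On this graph, an operator without malicious lies must follow one agent, or else return a fixed labeling whenever the agents disagree. We then place this small graph beside an arbitrary one and add arguments downstream of both. Directionality fixes the outcome on the two graphs, while the new arguments change what the agents stand to gain. In this way the behavior on two arguments constrains the behavior everywhere.

\begin{observation}\label{obs:axioms}
If any one of the three postulates of regularity is dropped, Theorem~\ref{thm:dist} fails for the uniform Hamming distance.
\end{observation}

\subsection{Case 2: Uniform Set Based Preferences}

Here an agent lies only if she loses on no argument, so there are fewer lies to rule out. The converse nevertheless holds, with weak dictators in place of dictators.

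\begin{theorem}\label{thm:set}
Let $F$ be a regular operator without a weak dictator, and let preferences be uniform set based. The following are equivalent.
\begin{enumerate}
\item All strategic lies, on all frameworks, are harmless.
\item All strategic lies, on all frameworks, are benevolent.
\item $F$ is cautious.
\end{enumerate}
\end{theorem}

It would not be enough to exclude dictators.

\begin{observation}\label{obs:weak}
Some regular operator is neither cautious nor dictatorial, and yet is strategy proof under uniform set based preferences.
\end{observation}

The two theorems also show that the manipulability found in \cite{awad} is not special to the operators studied there.

\begin{corollary}\label{cor:sp}
Under a distance based class, a regular operator is strategy proof if and only if it is dictatorial. Under a uniform set based class, every strategy proof regular operator has a weak dictator.
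\end{corollary}

\subsection{Case 3: IUO Set Based Preferences}

\begin{theorem}\label{thm:gsp}
Let $n/2<q\le n$. Under IUO set based preferences, $F^q$ is group strategy proof in the following strong sense: if a coalition changes its ballots, and each of its members weakly prefers the new outcome to the sincere one, then the two outcomes are equal.
\end{theorem}

For $q=n$ and a coalition of one agent, this gives \cite[Theorem~17]{awad} for complete ballots. For $q<n$, which is possible whenever $n\ge3$, any $n-1$ agents with the same ballot overrule the last one on a pair of mutually defeating arguments. Then $F^q$ is not cautious and has no weak dictator. So for $n\geq 3$, Theorems~\ref{thm:dist} and~\ref{thm:set} do not extend to these two classes.

The iteration in the definition of $F^q$ is needed.

\begin{observation}\label{obs:dauc}
For $n=3$, the DAUC majority operator $P\mapsto(G_2(P){\downarrow}){\uparrow}$ is not strategy proof under IUO set based preferences.
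\end{observation}

\subsection{Combining the Two Criteria}\label{sec:both}

Adding Pareto optimality removes all cautious operators but one.

\begin{corollary}\label{cor:char}
Fix a distance based or uniform set based class. Let $F$ be a regular operator without a weak dictator, for instance an anonymous one. Then $F$ is the skeptical operator if and only if it is Pareto optimal in $\Low$ and all its strategic lies are benevolent. For a distance based class, it suffices to assume that $F$ is regular and not dictatorial.
\end{corollary}

In \cite{awad}, the skeptical outcome is compared with the labelings below the ballots, and the other two operators with the larger set of compatible labelings. The next result, which does not need directionality, shows the cost of meeting the stronger test.

\begin{proposition}\label{prop:tradeoff}
There is a framework with six arguments on which, under each distance based class, every compatible and collectively complete operator that is Pareto optimal in $\Cpt$ admits a malicious lie.
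\end{proposition}

\begin{corollary}\label{cor:tradeoff}
Under a distance based class, a regular operator is Pareto optimal in $\Cpt$ and admits no malicious lie if and only if it is dictatorial.
\end{corollary}

Table~\ref{tab:summary} collects the results on lies.

\begin{table}[htbp]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Preferences} & \textbf{Skeptical} & \textbf{Regular operators with} & \textbf{Strategy proof}\\
 & \textbf{operator} \cite{awad} & \textbf{only benevolent lies} & \textbf{regular operators}\\
\hline
Distances & benevolent lies & exactly the cautious or & exactly the dictatorial\\
(four classes) & & dictatorial ones (Thm.~\ref{thm:dist}) & ones (Cor.~\ref{cor:sp})\\
\hline
Uniform sets & benevolent lies & barring weak dictators, exactly & all have a weak\\
(two classes) & & the cautious ones (Thm.~\ref{thm:set}) & dictator (Cor.~\ref{cor:sp})\\
\hline
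IUO sets & strategy proof & include every $F^q$ & include every $F^q$\\
(two classes) & & (no strategic lies) & (Thm.~\ref{thm:gsp})\\
\hline
\end{tabular}
\caption{Lies against regular operators under the eight classes.}\label{tab:summary}
\end{table}

\subsection{Heterogeneous Preferences}\label{sec:hetero}

The necessity of caution does not depend on the agents sharing a class.

\begin{theorem}\label{thm:hetero}
Assign to each agent any distance based or uniform set based class. Let $F$ be a regular operator whose strategic lies are all harmless. Then $F$ is cautious or has a weak dictator. If all assigned classes are distance based, then $F$ is cautious or dictatorial.
\end{theorem}

\section{Discussion and Future Work}

Awad et al.\ \cite{awad} found that, among their three operators, more commitment comes with malicious lies. Under distance based preferences, we have shown that this holds for every non-dictatorial regular operator. If it goes beyond the skeptical outcome on one profile of one framework, then it admits malicious lies on some larger framework. Under IUO set based preferences, a group that is willing to overrule a minority can have more commitment and remain immune to lies, even by coalitions.

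The closest earlier works are \cite{cpp,awad}, which supply the preference classes, the notion of a benevolent lie and the argument behind Proposition~\ref{prop:cautious}. Directionality was proposed for argumentation semantics by Baroni and Giacomin \cite{bg}. Booth, Awad and Rahwan \cite{bar} brought it to aggregation as a weakening of independence. They axiomatized the argument-wise interval methods and showed that the DAUC versions of these methods are directional. Our operators $F^q$ build on their construction, but consult the vote again after drawing consequences.

In voting with unrestricted rankings, Campbell and Kelly studied the losses caused by manipulation \cite{ck10} and the rules for which every manipulation benefits everyone \cite{ck14}. Our first question is the counterpart of theirs in a setting where a ballot determines the preferences of its agent. We use the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite} once, on a framework with three complete labelings. In binary judgment aggregation, Dietrich and List \cite{dl} related strategy proofness to independence and monotonicity, and Botan, Novaro and Endriss \cite{bne} studied manipulation by groups. Dokow and Falik \cite{df} showed that a suitable nearest neighbor repair of a monotone issue-by-issue rule excludes profitable lies that lose on no issue. Theorem~\ref{thm:gsp} shares their idea of repairing a monotone vote. It concerns three labels and coalitions, and its repair is directional and takes polynomial time.

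Several problems remain open. Theorems~\ref{thm:dist} and~\ref{thm:set} concern operators defined on all frameworks, and they do not classify the operators with benevolent lies on one given framework. Their proofs use self-defeating arguments, and we have not settled what happens if these are forbidden. We have also not classified the weak dictatorships with harmless lies under uniform sets, or the strategy proof regular operators under IUO sets.

\clearpage
\appendix
\section*{Appendix}

\section{General Lemmas}

We use two elementary facts.
\begin{itemize}
\item[(F1)] For complete labelings, $L\subseteq M$ if and only if $\myin(L)\subseteq\myin(M)$. Indeed, a complete labeling rejects exactly the arguments defeated by those it accepts.
\item[(F2)] If $M$ is compatible with an admissible labeling $N$, then so is $\Gamma(M)$. Indeed, if $\Gamma(M)$ and $\Gamma(N)\supseteq N$ give opposite decided labels to an argument, then $M$ and $N$ give opposite decided labels to one of its defeaters.
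\end{itemize}

A \emph{probe} $E$ is a framework of two arguments $E^+,E^-$ that defeat each other, with no other defeats. We write $\Sigma=\{+,0,-\}$ for its complete labelings: $+$ accepts $E^+$, $-$ accepts $E^-$, and $0$ decides nothing. Any two of them differ on both arguments. Labelings of a disjoint union of frameworks are written as tuples. A directional operator acts on each component separately.

\subsection{Iterated Quota Operators}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
The limit of the run is fixed by both $V_G$ and $\Gamma$, so it is complete. Anonymity is clear. The run grows strictly at most $|\calA|$ times, and $L{\downarrow}$ is found by repeatedly replacing $L$ with $L\cap\Gamma(L)$. So the limit is found in polynomial time. If all ballots equal $L$, then $G=L$, and the run reaches $L$ in one step and stays there.

For directionality, let $\AF=\langle\calA,\rightharpoonup\rangle$ be an initial part of $\AF'$. Both $G_q$ and $\Gamma$ commute with restriction to $\calA$. Let $M$ be admissible in $\AF'$, and let $N=V_{G|_\calA}(M|_\calA)$, computed in $\AF$. The labeling $V_G(M)|_\calA$ is admissible in $\AF$ and lies between $M|_\calA$ and $M|_\calA\cup G|_\calA$, so it is contained in $N$. Conversely, $N$, extended by $\myundec$, is admissible in $\AF'$ and compatible with $M$. So $M\cup N$ is admissible and lies between $M$ and $M\cup G$, which gives $N\subseteq V_G(M)$. Hence the whole run commutes with restriction.

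Finally, $\so(P)$ is admissible and contained in $G$, so $\so(P)\subseteq V_G(\emptyset)\subseteq F^q(P)$. If $q=n$, then $G\subseteq L_i=\Gamma(L_i)$ for all $i$. By induction, every labeling of the run is then contained in every ballot, so $F^n(P)\subseteq\so(P)$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $P'$ differ from $P$ only in the ballots of a coalition $K$, and put $O=F^q(P)$ and $O'=F^q(P')$. If $O'\succeq_k O$ for all $k\in K$ under IUO set based preferences, then $O'=O$.
\end{lemma}

\begin{proof}
Put $G=G_q(P)$ and $G'=G_q(P')$. We first relate these sets.
\begin{itemize}
\item[(a)] \emph{If $\ell\in O\setminus O'$ and $\ell\in G$, then $\ell\in G'$.} No member of $K$ has $\ell$ in her sincere ballot, since she would acquire a new disagreement. So all supporters of $\ell$ in $P$ keep their ballots.
\item[(b)] \emph{If $\ell\in O'\cap G'$ labels an argument $A$ with $O(A)=\myundec$, then $\ell\in G$.} Let $k\in K$. If $L_k(A)$ were $\myundec$, or opposite to $O'(A)$, then $A$ would enter one of her two IUO sets. So every member of $K$ supports $\ell$ in $P$, and $\ell$ has at least as much support in $P$ as in $P'$.
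\end{itemize}

Next we show that $O$ and $O'$ are compatible. Otherwise, let $M'$ be the first labeling in the run of $P'$ that is incompatible with $O$. By (F2) it was produced by $V_{G'}$. Hence every label of $M'$ whose opposite is in $O$ belongs to $G'$. Let $M$ be the first labeling in the run of $P$ that is incompatible with $M'$. By (F2) it was produced by $V_G$. So there is a label $\ell\in M\cap G$ whose opposite $\bar\ell$ is in $M'$. Since $\ell\in O$, we have $\bar\ell\in G'$. Since $\bar\ell\in O'$, we have $\ell\notin O'$, and (a) gives $\ell\in G'$. This is impossible, because $G'$ is a labeling.

Now we show by induction that every labeling $N$ in the run of $P'$ is contained in $O$. This is clear at the start. Suppose $N\subseteq O$. Then $\Gamma(N)\subseteq\Gamma(O)=O$. If instead the next labeling is $N'=V_{G'}(N)$, then $N'\subseteq O'$, so $N'$ is compatible with $O$ and $O\cup N'$ is admissible. The labels in $N'\setminus O$ lie in $O'\cap G'$ and concern arguments undecided in $O$. By (b) they lie in $G$. Therefore $O\cup N'\subseteq V_G(O)=O$.

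Thus $O'\subseteq O$. The same induction along the run of $P$, with (a) in place of (b), gives $O\subseteq O'$.
\end{proof}

\subsection{Tests and Conflicts}

In this subsection and the next, $F$ is any regular operator.

A \emph{move} of agent $k$ is a change of her ballot alone, on any framework. We write $L_1,\dots,L_n$ for the ballots before the move, and $O,O'$ for the outcomes before and after it. The move is \emph{free} if $O'$ agrees with $L_k$ on every argument on which $O$ does.

A \emph{test} is a list $\tau=(S_1,\dots,S_r)$ of sets of arguments, with $r\geq1$. Put $\tau(L)=1$ if $\myin(L)$ meets every $S_t$, and $\tau(L)=0$ otherwise. A \emph{conflict} consists of a move of an agent $k$, another agent $j$, and a test such that
\[\tau(L_k)=\tau(O')\neq\tau(O)=\tau(L_j).\]
The conflict is \emph{clean} if the move is free and, in addition, $r=1$ or $\tau(O')=1$.

The next lemma turns a test into many arguments. It thereby turns a conflict into a lie that harms $j$.

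\begin{lemma}\label{lem:amplify}
Consider a move of $k$ on $\AF=\langle\calA,\rightharpoonup\rangle$ and a test $\tau=(S_1,\dots,S_r)$ with $\tau(L_k)=\tau(O')\neq\tau(O)$. Call agent $i$ a \emph{winner} if $\tau(L_i)=\tau(O')$, and a \emph{loser} otherwise. Put $c=|\calA|+r$. For every $s\ge1$, there is a move of $k$ on a framework with $c+2s+2^s$ arguments such that:
\begin{enumerate}
\item[(a)] in each of the four distances, the distance of every winner from the outcome falls, and that of every loser rises, by at least $2^s-2c$;
\item[(b)] under uniform set based preferences, no loser weakly prefers the new outcome;
\item[(c)] if the original move is free, and $r=1$ or $\tau(O')=1$, then $k$ strictly prefers the new outcome under uniform set based preferences.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the following to $\AF$:
\begin{itemize}
\item for each $t\le r$, an argument $X_t$ defeated by itself and by the members of $S_t$;
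\item new probes $Z_1,\dots,Z_s$;
\item for each $I\subseteq\{1,\dots,s\}$, an argument $Y_I$ defeated by $X_1,\dots,X_r$ and by $Z_u^-$ for $u\in I$.
\end{itemize}
A complete labeling $L$ of $\AF$ and values $z_1,\dots,z_s\in\Sigma$ on the probes extend to exactly one complete labeling of the new framework. In it, $X_t$ is $\myout$ if $\myin(L)$ meets $S_t$, and $\myundec$ otherwise. The argument $Y_I$ is $\myout$ if $z_u=-$ for some $u\in I$. It is $\myin$ if $\tau(L)=1$ and $z_u=+$ for all $u\in I$. Otherwise it is $\myundec$.

The arguments $Y_I$ lie in distinct issues. To see this, let $u\in I\setminus J$. Take $L\in\{O,O'\}$ with $\tau(L)=0$, set $z_u=-$, and set all other probes to $+$. Then $Y_I$ is $\myout$ and $Y_J$ is $\myundec$. So we may choose representatives of the issues that include every $Y_I$.

Let $L^*$ be the labeling obtained from $L$ when all $z_u$ are $+$. It labels every $Y_I$ $\myin$ if $\tau(L)=1$, and $\myundec$ otherwise. Replace each ballot $L$, before and after the move, by $L^*$. The framework $\AF$ and the probes are initial parts of the new framework. By the three postulates of regularity, the two outcomes are therefore $O^*$ and $(O')^*$.

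These outcomes agree on the new probes. On each of the $2^s$ arguments $Y_I$, the label distance of a winner changes from $1$ to $0$, and that of a loser from $0$ to $1$. Each of the remaining $c$ arguments changes a distance by at most $2$. This proves (a) and (b).

Under the hypothesis of (c), $\myin(L_k)$ and $\myin(O')$ meet the same sets $S_t$. So $L_k^*$ agrees with $(O')^*$ on all added arguments. Agent $k$ loses no agreement on $\calA$, since the original move is free, and she gains agreement on $Y_\emptyset$.
\end{proof}

\subsection{Operators without Conflicts}

\begin{lemma}\label{lem:single}
Suppose $F$ has no clean conflict. If a free move of $k$ changes the collective label of $A$, then $L_j(A)\in\{L_k(A),O'(A)\}$ for every agent $j$.
\end{lemma}

\begin{proof}
As the move is free and $O(A)\neq O'(A)$, we have $L_k(A)\neq O(A)$. If the claim fails for $j$, then the sets $\{L_k(A),O'(A)\}$ and $\{L_j(A),O(A)\}$ are disjoint. One of them, say $W$, does not contain $\myundec$. Form a set $S$ by including $A$ if $\myin\in W$, and all defeaters of $A$ if $\myout\in W$. For complete $L$, the set $\myin(L)$ meets $S$ exactly when $L(A)\in W$. So the test $(S)$ gives a clean conflict.
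\end{proof}

We need the Gibbard--Satterthwaite theorem \cite{gibbard,satterthwaite} in the following form. Let a rule select one of three alternatives for every $n$-tuple of strict rankings of them. Suppose that every alternative is selected for some tuple, and that no agent can obtain an alternative she ranks higher by misreporting her ranking. Then there is an agent whose top alternative is always selected.

\begin{lemma}\label{lem:probe}
Suppose $F$ has no clean conflict, and let $h:\Sigma^n\to\Sigma$ be its action on a probe. Then one of the following holds.
\begin{enumerate}
\item There is an agent $d$ with $h(x)=x_d$ for all $x$.
\item There is a \emph{default} $b\in\Sigma$ with $h(x)=b$ for all non-constant $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $x_k\neq h(x)$, then every move of $k$ from $x$ is free. If such a move leads to $x'$ with $h(x')\neq h(x)$, then Lemma~\ref{lem:single}, applied to $E^+$, gives $x_j\in\{x_k,h(x')\}$ for all $j$. This has two consequences.
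\begin{itemize}
\item[(i)] If some ballot equals the outcome, then no agent whose ballot differs from the outcome can change it.
\item[(ii)] Replacing one ballot by the outcome $b$ leaves the outcome unchanged. Otherwise, the reverse move shows that all ballots in the resulting profile equal $b$, and this contradicts unanimity.
\end{itemize}

Suppose first that the outcome always equals some ballot. Apply $h$ to the top alternatives of $n$ strict rankings of $\Sigma$. By (i), each agent either obtains her top alternative or cannot affect the result. By unanimity, every alternative is selected for some tuple. The Gibbard--Satterthwaite theorem gives case 1.

Otherwise, there is a profile $x$ such that $b=h(x)$ differs from all $x_i$. Let $y$ be any profile with $y_k=b$ for some $k$. Starting from $x$, replace $x_k$ by $b$, and then replace each other $x_i$ by $y_i$, one at a time. The outcome remains $b$, by (ii) in the first step and by (i) in the others. So $h(y)=b$ whenever $b$ occurs in $y$.

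Finally, let $y$ be non-constant with no entry $b$. Then both other values occur in $y$. If $h(y)\neq b$, some ballot equals the outcome and another does not. The owner of the latter changes the outcome by switching to $b$, contrary to (i). This gives case 2.
\end{proof}

There are finitely many functions $\Sigma^n\to\Sigma$. So we can fix infinitely many pairwise disjoint probes on which $F$ acts by the same function $h$. We call them \emph{standard}. Every framework is disjoint from infinitely many standard probes, so we can always add one as a new component.

\begin{lemma}\label{lem:default}
If $F$ has no clean conflict and $h$ has a default, then $F$ is cautious.
\end{lemma}

\begin{proof}
Suppose that the default is $+$. On two standard probes $E_1,E_2$, let agent $k$ submit $(+,0)$ and let all others submit $(-,-)$. The outcome is $(+,+)$. If $k$ moves to $(+,-)$, the outcome becomes $(+,-)$, and this move is free. The test $(\{E_1^-,E_2^+\})$ is $0$ on $(+,0)$ and $(+,-)$, and $1$ on $(+,+)$ and $(-,-)$. This is a clean conflict. The default $-$ is excluded in the same way, with the signs exchanged. So the default is $0$.

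Now suppose that $O=F(P)\not\subseteq L_j$ for some profile $P$ and agent $j$. By (F1), there is $A\in\myin(O)\setminus\myin(L_j)$. Choose $k\neq j$. Add a standard probe $E$ on which $k$ submits $+$ and all others submit $-$. The outcome is $(O,0)$. By switching to $-$ on the probe, $k$ makes a free move with outcome $(O,-)$. The test
\[(\{E^+,E^-\},\{A,E^+\})\]
is $1$ on $(L_k,+)$ and $(O,-)$, and $0$ on $(O,0)$ and $(L_j,-)$. This is again a clean conflict.
\end{proof}

\begin{lemma}\label{lem:dictator}
Suppose $F$ has no clean conflict and $h(x)=x_d$ for all $x$. Then $d$ is a weak dictator. If $F$ has no conflict at all, then $d$ is a dictator.
\end{lemma}

\begin{proof}
\emph{Step 1: on any framework, no free move of $d$ changes the outcome.} Suppose that one changes $O$ to $O'\neq O$. Add a standard probe $E$ on which $d$ submits $+$ and all others submit $-$, before and after the move. The move remains free, and its outcomes are $(O,+)$ and $(O',+)$. Fix $j\neq d$.

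Assume there is $A\in\myin(O)\setminus\myin(O')$. Since the move is free, $A\notin\myin(L_d)$. The test $(\{A,E^-\})$ is $0$ on $(L_d,+)$ and $(O',+)$, and $1$ on $(O,+)$ and $(L_j,-)$.

Otherwise (F1) gives $O\subsetneq O'$, and there is $A\in\myin(O')$ with $O(A)=\myundec$. Since the move is free, $L_d(A)\neq\myundec$. So $L_d\not\subseteq O$, and by (F1) there is $B\in\myin(L_d)\setminus\myin(O)$. The test $(\{A,B\},\{E^+\})$ is $1$ on $(L_d,+)$ and $(O',+)$, and $0$ on $(O,+)$ and $(L_j,-)$. In both cases we have a clean conflict.

\medskip
\emph{Step 2: if $d$ is not a weak dictator, there are complete labelings $L\not\subseteq O$ such that the outcome is $O$ when $d$ submits $L$ and all others submit $O$.} Fix a framework and a ballot $L$ of $d$ that is not always contained in the outcome. Among the profiles $P$ with $L_d=L$ and $L\not\subseteq F(P)$, choose one that maximizes $|F(P)\ominus L|$. Put $O=F(P)$.

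Replace the ballots of the agents $k\neq d$ by $O$, one at a time. Suppose that one replacement changes the outcome from $O$ to $N\neq O$. The reverse move is free, because it yields exactly the ballot $O$ from which $k$ moves. By Lemma~\ref{lem:single}, $L$ agrees with $O$ wherever $N$ and $O$ differ. Hence $O\ominus L\subsetneq N\ominus L$. The set $O\ominus L$ contains an argument decided by $L$, so $L\not\subseteq N$. This contradicts maximality. So the outcome remains $O$ throughout.

\medskip
\emph{Step 3: $d$ is a weak dictator.} Otherwise, take $L$ and $O$ from Step 2, and choose $B\in\myin(L)\setminus\myin(O)$. Add the following:
\begin{itemize}
\item a standard probe $E$;
\item an argument $X$ defeated by itself, by $B$ and by $E^-$;
\item mutually defeating arguments $C^+,C^-$, with $X\rightharpoonup C^+$.
\end{itemize}
The complete labelings of the new framework correspond to triples $(M,e,t)$. Here $M$ is a complete labeling of the old framework, $e\in\Sigma$ labels $E$, and $t\in\Sigma$ labels $C^+,C^-$ as on a probe. The argument $X$ is $\myout$ if $B\in\myin(M)$ or $e=-$, and $\myundec$ otherwise. The only constraint is that $t=+$ requires $X$ to be $\myout$.

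Let $d$ submit $(L,+,+)$ and let all others submit $(O,-,+)$. These ballots are complete. By directionality and collective completeness, the outcome is $(O,+,t)$ with $t\in\{0,-\}$. Let $t'$ be the other element of $\{0,-\}$.

Replace the ballots of the agents $k\neq d$ by $(O,+,t')$, one at a time. At every stage the outcome is $(O,+,t)$ or $(O,+,t')$, for the same reasons. Suppose that it changes, and consider the first move that changes it. This move is free: it affects only $C^+$ and $C^-$, where the mover's value $+$ differs from $t$.
\begin{itemize}
\item If $t=0$, the test $(\{E^-,C^-\})$ is $1$ on the mover's ballot $(O,-,+)$ and on the new outcome $(O,+,-)$. It is $0$ on the old outcome $(O,+,0)$ and on $d$'s ballot $(L,+,+)$.
\item If $t=-$, the test $(\{B,C^-\})$ is $0$ on $(O,-,+)$ and on the new outcome $(O,+,0)$. It is $1$ on the old outcome $(O,+,-)$ and on $(L,+,+)$.
\end{itemize}
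Either way there is a clean conflict. So the outcome is still $(O,+,t)$ after all these replacements.

Now let $d$ also move to $(O,+,t')$. By unanimity, the outcome becomes $(O,+,t')$. Only $C^+$ and $C^-$ change, and $d$ disagreed with the old outcome on both. So this move is free, which contradicts Step 1.

\medskip
\emph{Step 4: if there is no conflict, $d$ is a dictator.} Suppose $O=F(P)\neq L_d$. By Step 3 and (F1), there is $A\in\myin(O)\setminus\myin(L_d)$. Add a standard probe $E$ on which $d$ submits $+$ and all others submit $-$. By switching to $0$ on the probe, $d$ changes the outcome from $(O,+)$ to $(O,0)$. The test
\[(\{A,E^-\},\{E^+,E^-\})\]
is $0$ on $(L_d,+)$ and $(O,0)$, and $1$ on $(O,+)$ and on $(L_j,-)$ for $j\neq d$. This is a conflict.
\end{proof}

Lemmas~\ref{lem:probe}--\ref{lem:dictator} together give the following.

\begin{lemma}\label{lem:structure}
A regular operator with no clean conflict is cautious or has a weak dictator. A regular operator with no conflict is cautious or dictatorial.
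\end{lemma}

\section{Pareto Optimality}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
By Proposition~\ref{prop:regular}, $\so(P)$ is complete, so it belongs to $\Low(P)$. Any other $M\in\Low(P)$ satisfies $M\subsetneq\so(P)\subseteq L_i$ for all $i$. So $M$ has every disagreement with $L_i$ that $\so(P)$ has, with the same labels, and at least one more. Since all three labelings are complete, the same is true of issues. Hence every agent strictly prefers $\so(P)$ to $M$, in each class. This gives the first claim. The second follows because the outcomes of a cautious, collectively complete operator lie in $\Low(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Suppose that all agents weakly prefer a complete labeling $M$ to $F^q(P)$. By unanimity, $F^q(M,\dots,M)=M$. Lemma~\ref{lem:rigid} with $K=\Ag$ gives $M=F^q(P)$, so no preference is strict.
\end{proof}

\section{Strategy Proofness}

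\begin{proof}[Proof of Proposition~\ref{prop:cautious}]
Put $O=F(P)$ and $O'=F(P')$, and fix $j\notin K$. The gain of agent $i$ on argument $A$ is
\[g_i(A)=\delta(O(A),L_i(A))-\delta(O'(A),L_i(A)).\]
We claim that $g_j(A)\ge g_k(A)$. Both are zero if $O(A)=O'(A)$. Otherwise, since $O$ and $O'$ are contained in $L_j$, one of the two labels is $\myundec$ and the other is the decided label $L_j(A)$. If $O'(A)=L_j(A)$, then $g_j(A)=\delta(O(A),O'(A))\ge g_k(A)$ by the triangle inequality. If $O(A)=L_j(A)$, then $O\subseteq L_k$ gives $L_k(A)=L_j(A)$, so the gains are equal.

For a distance, sum this inequality over the arguments or the representatives. For uniform sets, take $\delta$ uniform. Then $O'\succ_i O$ says that all $g_i(A)$ are non-negative and one is positive, and this passes from $k$ to $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hetero}]
Suppose that $F$ has a clean conflict, with mover $k$ and second agent $j$. Apply Lemma~\ref{lem:amplify} with $2^s>2c$. Agent $k$ is a winner, so the resulting move is a strategic lie, by (a) or (c) according to her class. Agent $j$ is a loser, so the lie is not harmless, by (a) or (b). Hence $F$ has no clean conflict. If all classes are distance based, part (a) alone shows that $F$ has no conflict. Now apply Lemma~\ref{lem:structure}.
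\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dist} and~\ref{thm:set}]
In both theorems, 2 implies 1 by definition, and 1 implies 3 by Theorem~\ref{thm:hetero}. For a cautious operator, 2 follows from Proposition~\ref{prop:cautious} with $K=\{k\}$. A dictatorial operator has no strategic lies, since the dictator obtains her ballot and nobody else affects the outcome.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:harm}]
By Lemma~\ref{lem:structure}, $F$ has a conflict. For each $s$, Lemma~\ref{lem:amplify} gives a framework with $m=c+2s+2^s$ arguments. On it, the mover gains and the second agent loses at least
\[2^s-2c=m-2s-3c\ge m-2\log_2m-3c.\]
Take $c_F=3c$ and any $s$ with $2^s>2c$.
\end{proof}

For the next two proofs, call $\{A,B\}$ a \emph{one-sided pair} if the only defeater of $A$ is $B$, and the defeaters of $B$ are exactly $A$ and $B$, where $A\neq B$. A complete labeling either leaves such a pair undecided or \emph{activates} it, by accepting $A$ and rejecting $B$. Let $U(P)$ be the labeling that activates the pairs activated by at least one ballot, and decides nothing else. It is admissible and compatible with every complete labeling, and $U$ commutes with restriction to initial parts. We also note:
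\begin{itemize}
\item[(F3)] If a move of $k$ changes $U(P)$ on a pair, then no other agent activates that pair. So $U(P)$ agreed with $L_k$ on it before the move.
\end{itemize}

\begin{proof}[Proof of Observation~\ref{obs:axioms}]
We give three operators. Each satisfies the two remaining postulates and has only benevolent lies. Inspection of a probe and of a one-sided pair shows that none is cautious or dictatorial.

\emph{Without unanimity.} Ignore the ballots, activate all one-sided pairs, and apply $\uparrow$. This operator is directional, because $\Gamma$ commutes with restriction to initial parts. It admits no strategic lie.

\emph{Without directionality.} Fix a maximal complete labeling of each framework. Return the common ballot if all ballots coincide, and the fixed labeling otherwise. Nobody gains by lying at a constant profile. So a strategic lie must make the profile constant. It then changes the outcome to the ballot of all other agents, and is benevolent.

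\emph{Without collective completeness.} Return the admissible labeling $\so(P)\cup U(P)$. Let $k$ lie and let $j\neq k$. Outside the one-sided pairs the outcome is skeptical, so $g_j(A)\ge g_k(A)$ as in the proof of Proposition~\ref{prop:cautious}. On the pairs the outcome is $U(P)$. Wherever it changes, (F3) gives $g_k(A)=-1\le g_j(A)$. So $j$ gains at least as much as $k$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:weak}]
Let $F(P)=(L_1\cup U(P)){\uparrow}$. This operator is regular. It follows agent 1 on a probe and equals $U(P)$ on the one-sided pairs, so it is neither cautious nor dictatorial.

Consider a free move of $k$. By (F3), it does not change $U(P)$. If $k\neq1$, the outcome is therefore unchanged. Let $k=1$. Since $L_1\subseteq O$ and the move is free, $L_1\subseteq O'$. Also $U(P)\subseteq O'$, and $O'$ is complete, so $O\subseteq O'$. An argument undecided in $O$ is undecided in $L_1$, and hence in $O'$. Thus $O'=O$. Every strategic lie under uniform sets is a free move that changes the outcome, so there is none.
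\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sp}]
By Theorems~\ref{thm:dist} and~\ref{thm:set}, it suffices to show that a cautious regular operator admits a strategic lie. On a probe $E$, let $k$ submit $+$ and let all others submit $-$. Caution gives the outcome $0$. By moving to $-$, agent $k$ makes a free move with outcome $-$. The test $(\{E^+,E^-\})$ is $1$ on $+$ and $-$, and $0$ on the labeling $0$. Parts (a) and (c) of Lemma~\ref{lem:amplify} give a strategic lie in each of the six classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gsp}]
This is Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:dauc}]
Take probes $E_1,E_2,E_3$. Add an argument $Y$ defeated by $E_1^-$ and $E_2^-$, an argument $W$ defeated by $Y$ and $E_3^+$, and mutually defeating arguments $C^+,C^-$ with $W\rightharpoonup C^+$. The table shows three complete ballots, their majority labeling and the outcome.
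\[
\begin{array}{c|cccccc}
 & E_1&E_2&E_3&Y&W&C^\pm\\\hline
L_1&+&0&+&\myundec&\myout&+\\
L_2&0&+&0&\myundec&\myundec&0\\
L_3&+&+&0&\myin&\myout&+\\\hline
G_2(P)&+&+&0&\myundec&\myout&+\\
(G_2(P){\downarrow}){\uparrow}&+&+&0&\myin&\myout&0
\end{array}
\]
If agent 1 submits $L_3$, the outcome becomes $L_3$. It changes only on $C^+$ and $C^-$, where it now agrees with $L_1$. So this is a strategic lie.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
The skeptical operator has both properties, by Propositions~\ref{prop:low} and~\ref{prop:cautious}. Conversely, an operator with both properties is cautious by Theorem~\ref{thm:dist} or~\ref{thm:set}. It is then skeptical by Proposition~\ref{prop:low}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Take probes $E_1,E_2$ and arguments $X,X'$, each defeated by itself, by $E_1^+$ and by $E_2^+$. A complete labeling is given by its values $(e_1,e_2)$ on the probes. Both $X$ and $X'$ are $\myout$ if some $e_i$ is $+$, and $\myundec$ otherwise. There are three issues, each with two arguments. So, for compatible labelings, each of the four distances is a fixed multiple of the number of issues on which they differ. We count issues.

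Let agent 1 submit $(+,0)$ and let all others submit $(0,+)$. The members of $\Cpt(P)$ are at the following distances.
\[
\begin{array}{c|cccc}
 &(0,0)&(+,0)&(0,+)&(+,+)\\\hline
\text{agent 1}&2&0&2&1\\
\text{other agents}&2&2&0&1
\end{array}
\]
The labeling $(0,0)$ is dominated, so it is not the outcome.

Suppose that the outcome is $(0,+)$ or $(+,+)$, and let agent 1 submit $(+,-)$. Only $(0,0)$ and $(+,0)$ remain compatible with all ballots. Their distances from the new ballot are $3$ and $1$, and the other agents are indifferent between them. So Pareto optimality at the new profile forces the outcome $(+,0)$. This helps agent 1 and hurts agent 2.

Suppose that the outcome is $(+,0)$, and let agent 2 submit $(-,+)$. Only $(0,0)$ and $(0,+)$ remain compatible with all ballots. Their distances from the new ballot are $3$ and $1$. Agent 1 is indifferent, and any further agent prefers $(0,+)$. So the outcome becomes $(0,+)$. This helps agent 2 and hurts agent 1.
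\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Cautious operators are compatible. So Theorem~\ref{thm:dist} and Proposition~\ref{prop:tradeoff} leave only the dictatorial operators. These admit no strategic lie. They are Pareto optimal in $\Cpt$, since the dictator strictly prefers her ballot to every other complete labeling.
\end{proof}

\end{document}
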